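# Isometric Embeddings of Doubling Snowflakes in Logarithmic Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the dimension needed to represent a finite doubling metric in a normed space, when the norm may be chosen to fit the metric. We show that for fixed $0<\alpha<1$, the $1-\alpha$ snowflake of any $n$-point metric with doubling constant $\lambda$ embeds *isometrically* into a normed space of dimension $\lambda^{O(1)}\log n$, whatever its aspect ratio. Logarithmic dependence on $n$ and polynomial dependence on $\lambda$ are each necessary, and $\ell_\infty$ may need $\Omega(n)$ coordinates for the same task. A similar method embeds such a snowflake of any $n$-point Euclidean set isometrically into a normed space of dimension $O(\log^2 n)$.

Without snowflaking, the freedom to choose the norm does not help in the worst case. For small $\epsilon$ and sufficiently large $\lambda$ and $n$, distortion $1+\epsilon$ can require dimension $\lambda^{\Omega(\log(1/\epsilon))}\log n$ in every normed space. Hence Neiman's embedding into $\ell_\infty$ is optimal among all norms, up to the constant in the exponent.

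## 1 Introduction

This paper concerns the dimension of accurate embeddings of doubling metrics into normed spaces. The *doubling constant* of a metric space $(X,d)$ is the least $\lambda$ such that each ball is contained in a union of $\lambda$ balls of half the radius. For $0<\alpha<1$, the metric $d^{1-\alpha}$ is called the $1-\alpha$ *snowflake* of $d$. A map has *distortion* $t$ if, after rescaling, it multiplies every distance by a factor between $1/t$ and $1$.

Following [LLR95, Mat96], we allow the host to be any normed space, possibly depending on $X$, and ask only how small its dimension can be.

**Snowflakes without distortion:** By Assouad's theorem [Ass83], a snowflake of a doubling metric embeds into Euclidean space with dimension and distortion depending only on $\lambda$ and $\alpha$. See [NN12, NR26] for refinements. In $\ell_\infty$ the distortion can be lowered to $1+\epsilon$, at the cost of $(1/\epsilon)^{O(\log\lambda)}$ coordinates for fixed $\alpha$ and small $\epsilon$ [HPM06, GK11, Nei16].

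One cannot take $\epsilon=0$ in bounded dimension. Le Donne, Rajala and Walsberg [LRW18] proved that the dimension of an isometric embedding of an $n$-point snowflake must tend to infinity with $n$. To our knowledge, no upper bound sublinear in $n$ was known for doubling snowflakes. Our main result is that the worst-case rate is logarithmic.

**Theorem 1.** *For every $0<\alpha<1$ there is a constant $C(\alpha)$ with the following property. If $(X,d)$ has $n\ge2$ points and doubling constant $\lambda$, then $(X,d^{1-\alpha})$ embeds isometrically into a normed space of dimension at most $\lambda^{C(\alpha)}\log n$.*

We prove Theorem 1 in Section 3. We also show there that dimension $\Omega(\log n)$ is needed already for subsets of the line, that a power of $\lambda$ is needed, and that the host cannot be taken to be $\ell_\infty$.

By duality, the task is to find a small linear space of functions in which every pair of points is the steepest pair of some function. Equivalently, we must project the unit ball of the Lipschitz-free space of the snowflake (see [Wea18]) so that all its vertices stay on the boundary. The survival of faces under random projection is a theme of compressed sensing [DT05], and we use Gordon's theorem [Gor88] in the manner of [CRPW12].

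The main difficulty is that a single point may have neighbors at $\Omega(n)$ different scales, and the random error must have the correct sign at all of them. We force this with a deterministic drift taken from a space of dimension $\lambda^{O(1)}\log n$. The drift uses local volume growth, as in measured descent [KLMN05]. It also uses prefix codes on hierarchies of clusters, as in [Fil24], which we combine with Schulman's tree codes [Sch96].

**Euclidean snowflakes:** The Johnson–Lindenstrauss lemma [JL84] reduces $n$ points of $\ell_2$ to dimension $O(\epsilon^{-2}\log n)$ with distortion $1+\epsilon$. For snowflakes the error can be removed by changing the norm, with no doubling assumption.

**Theorem 2.** *For every $0<\alpha<1$ there is a constant $C(\alpha)$ such that the $1-\alpha$ snowflake of any set of $n\geq 2$ points in $\ell_2$ embeds isometrically into a normed space of dimension at most $C(\alpha)\log^2n$.*

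We prove Theorem 2 in Section 4.

**The original metric:** Neiman [Nei16], following [GKL03, HPM06], embedded $(X,d)$ itself into $\ell_\infty$ with distortion $1+\epsilon$ and dimension $\lambda^{\log(1/\epsilon)+O(1)}\log n$. The lower bound stated there is the sum $\lambda+(1/\epsilon)^{\Omega(1)}+\Omega(\log n)$. This leaves open whether the costs of accuracy and of size add or multiply. In view of Theorem 1, one may also ask whether another norm does much better. We show that the costs multiply in every norm.

**Theorem 3.** *Let $k\ge1$ be an integer, $0<\epsilon\le1/128$ and $n\ge\epsilon^{-3k}$. There is a metric space with at most $n$ points and doubling constant at most $20^{k+1}$, such that any normed space into which it embeds with distortion $1+\epsilon$ has dimension at least*
$$\Big(\frac1{128\epsilon}\Big)^{k}\cdot\frac{\log n}{32k\log(1/\epsilon)}\ .$$
*Moreover, for infinitely many $n$, some $n$-point metric with doubling constant at most $400$ requires dimension $\Omega(n)$ for an isometric embedding into any normed space.*

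For $\lambda\ge400$, $\epsilon$ below an absolute constant and $n\ge\lambda^{\log(1/\epsilon)}$, this gives the lower bound $\lambda^{\Omega(\log(1/\epsilon))}\log n$. The second statement shows that Theorem 1 fails at $\alpha=0$. The proof, in Section 5, combines the martingale argument behind the lower bound for the Laakso graph [GKL03] with a Hadamard matrix estimate of the kind used in [For02].

We leave the following open.

**Question 1.** *Can the dimension in Theorem 1 be reduced to $\lambda^{O(1)}+O(\log n)$? Can the dimension in Theorem 2 be reduced to $O(\log n)$?*

## 2 Preliminaries

Throughout, $X$ has $n\ge2$ points, $\log$ is to base 2, and $B(x,r)$ is the closed ball. An *$r$-net* is a subset whose points are more than $r$ apart, and which comes within distance $r$ of every point of $X$. A ball of radius $2^kr$ contains at most $\lambda^{k+1}$ points of an $r$-net. By John's theorem, every $D$-dimensional normed space carries a Euclidean norm $|\cdot|$ with
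$$\|v\|\le|v|\le\sqrt D\,\|v\| .\tag{1}$$
For Gaussian concentration and Dudley's entropy bound we refer to [Ver18].

In Sections 2–4 we fix $\alpha$ and put $\theta=1-\alpha$ and $\rho=d^\theta$. We write $A\lesssim B$ for $A\le C(\alpha)B$, and $A\lesssim_\lambda B$ for $A\le\lambda^{C(\alpha)}B$. Note that $\lambda\ge2$.

**Scales.** For the upper bounds, rescale so that all nonzero distances are at least $32$. A *scale* is an integer $0\le i\le\log\operatorname{diam}(X)$, and $r_i=2^i$. The shells
$$S_i(x)=\{z:4r_i<d(x,z)\le8r_i\}$$
partition $X\setminus\{x\}$. Define the local growth by
$$\nu_i(x)=\ln\frac{|B(x,32r_i)|}{|B(x,r_i/2)|},\qquad\text{so that}\qquad\sum_i\nu_i(x)\le6\ln n .\tag{2}$$

For a function $g$ on $X$, with values in $\mathbb R$ or in a Hilbert space, let
$$[g]=\max_{z\ne w}\frac{|g(z)-g(w)|}{\rho(z,w)} .$$
We say that $g$ has *scale $j$ and size $a$* if $|g(z)-g(w)|\le a\,r_j^\theta\min\{1,d(z,w)/r_j\}$ for all $z,w$. For $k\in\mathbb Z$ put $\omega(k)=\min\{2^{\theta k},2^{-\alpha k}\}$, and note that $\sum_k\omega(k)\lesssim1$.

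**Claim 1.** *Suppose that $g_j$ has scale $j$ and size $a_j$. Then*
$$|g_j(z)-g_j(x)|\le8a_j\,\omega(j-i)\,r_i^\theta\qquad\text{for }z\in S_i(x),\tag{3}$$
*and $[\sum_jg_j]\lesssim a:=\max_ja_j$. If also $|g_j|\le\delta a\,r_j^\theta$ for all $j$, where $0<\delta\le1$, then $[\sum_jg_j]\lesssim\delta^\alpha a$.*

*Proof.* Inequality (3) follows from the definition, and summing it over $j$ gives the second assertion. For the last one, use $\sum_k\min\{\delta2^{\theta k},2^{-\alpha k}\}\lesssim\delta^\alpha$. ∎

**Peaks.** A function $g:X\to\mathbb R$ *peaks at* $(x,y)$ if $g(x)-g(y)=[g]\,\rho(x,y)>0$.

**Claim 2.** *Let $E$ be a linear space of functions on $X$ that contains a function peaking at $(x,y)$ for every $x\neq y$. Then $(X,\rho)$ embeds isometrically into a normed space of dimension at most $\dim E$.*

*Proof.* Fix $o\in X$ and equip $E'=\{g-g(o):g\in E\}$ with the norm $[\cdot]$. Map $z$ to the functional $g\mapsto g(z)$ in the dual of $E'$. The images of $x$ and $y$ are at distance $\max\{g(x)-g(y):g\in E',\,[g]\le1\}=\rho(x,y)$. ∎

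We need a criterion for peaking. Set $s=\alpha/2000$ and $\kappa=\alpha s/2$. Given a pair $x\ne y$, write $\ell=d(x,y)$ and
$$G(z)=\ell^{-\alpha}\big[(\ell/2-d(z,x))_+-(\ell/2-d(z,y))_+\big].$$

**Lemma 3.** *Suppose that $[\zeta]\le\kappa$, that $\zeta\le\zeta(x)$ on $B(x,s\ell)$, and that $\zeta\ge\zeta(y)$ on $B(y,s\ell)$. Then $g=G+\zeta$ peaks at $(x,y)$.*

*Proof.* By homogeneity assume $\ell=1$. Let $L=g(x)-g(y)$, so $|L-1|\le\kappa$. Fix $z\ne w$ and put
$$u=\min\{d(z,x),1/2\}+\min\{d(w,y),1/2\}.$$
The two tents in $G$ have disjoint supports, and the triangle inequality gives $G(z)-G(w)\le d(z,w)$. Also $G(z)-G(w)\le1-u$.

If $u\ge s$, a weighted geometric mean of these two bounds gives $G(z)-G(w)\le(1-s)^\alpha\rho(z,w)$. Hence
$$g(z)-g(w)\le(1-\alpha s+\kappa)\rho(z,w)\le L\rho(z,w).$$

If $u<s$, the assumptions on $\zeta$ give $g(z)-g(w)\le L-u$. On the other hand, $\rho(z,w)\ge(1-u)^\theta\ge1-\theta u/(1-s)$. Since $L\theta\le(1+\kappa)(1-\alpha)\le1-s$, we get $L\rho(z,w)\ge L-u$. ∎

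The conditions of Lemma 3 at $x$ and $y$ involve only shells with index in $I=\{i:4r_i<s\ell\}$. A violation in such a shell can be repaired by adding a *cap*. This is a function $\pi_{i,x}:X\to[0,r_i^\theta]$ of scale $i$ and size 1, which equals $r_i^\theta$ at $x$ and vanishes outside $B(x,4r_i)$. Given caps at $x$ and $y$ and a nonnegative sequence $a=(a_i)_{i\in I}$, let
$$\Pi_a=\sum_{i\in I}a_i(\pi_{i,x}-\pi_{i,y}).$$
Then $[\Pi_a]\lesssim\max_ia_i$ by Claim 1. The caps at $y$ vanish on $B(x,s\ell)$ and vice versa, so
$$\begin{aligned}\Pi_a(x)-\Pi_a(z)&\ge a_ir_i^\theta&&\text{for }z\in S_i(x)\cap B(x,s\ell),\\ \Pi_a(w)-\Pi_a(y)&\ge a_ir_i^\theta&&\text{for }w\in S_i(y)\cap B(y,s\ell).\end{aligned}\tag{4}$$

## 3 Isometric Embedding of Doubling Snowflakes

This section proves Theorem 1. We begin with three examples that show in what sense it is tight.

*The dimension must be $\Omega(\log n)$.* Take $X=\{0,q,q^2,\dots,q^{n-1}\}\subset\mathbb R$, where $q^\alpha\ge4$ and $q^\theta\ge5$. Its doubling constant is at most 4. Let $f$ embed the snowflake isometrically in dimension $D$, with $f(0)=0$. Write $f(q^j)=q^{j\theta}v_j$ with $\|v_j\|=1$. For $i<j$, a unit functional $g$ norming $f(q^j)-f(q^i)$ satisfies
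$$q^{j\theta}g(v_j)-q^{i\theta}g(v_i)=(q^j-q^i)^\theta\ge q^{j\theta}-q^{i\theta}/4 .$$
Since $g(v_j)\le1$, we get $g(v_i)\le1/4$. Since $g(v_i)\ge-1$, we get $g(v_j)\ge3/4$. Thus the $v_j$ are $1/2$-separated, and comparing volumes gives $n-1\le5^D$.

*The dimension must be $\lambda^{\Omega(1)}$.* This is a variant of known bounds for expanders, see [Nao21]. Let $X$ be a bounded degree expander on $n$ vertices, so $\lambda\le n$. Let $P$ be its lazy random walk, with second eigenvalue $\mu<1$. If $f$ embeds the snowflake isometrically in dimension $D$, then $\|f-P^kf\|\le k^\theta$ pointwise. By (1), the average distance of $P^kf$ from its mean is at most $\mu^k\sqrt D\operatorname{diam}(X)^\theta$. Hence
$$(\log n)^\theta\lesssim\mathbb E_{z,w}\,\rho(z,w)\lesssim k^\theta+\mu^k\sqrt D(\log n)^\theta .$$
Taking $k$ to be a small multiple of $\log n$ gives $D\ge n^{c(\alpha)}$ for large $n$.

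*The host cannot be $\ell_\infty$.* Take $X=\{1,\dots,2m\}$ and a function $g$ with $[g]\le1$. Suppose that $g(j+m)-g(j)=m^\theta$ for two values of $j$ that differ by $t$, where $0<t<m$. Exchanging the right endpoints gives $2m^\theta\le(m-t)^\theta+(m+t)^\theta$, contrary to strict concavity. So one coordinate realizes at most two of the $m$ distances $\rho(j,j+m)$, one with each sign, and $n/4$ coordinates are needed.

### 3.1 Separating Small Balls

The drift in our construction must have opposite signs near $x$ and near $y$. The signs come from the following lemma.

**Lemma 4.** *There is a linear space $M$ of functions on $X$ with $\dim M\lesssim_\lambda\log n$ and the following property. For every $x\ne y$, some $\sigma\in M$ satisfies $|\sigma|\le7$ on $X$, $\sigma\ge1$ on $B(x,d(x,y)/32)$, and $\sigma\le-1$ on $B(y,d(x,y)/32)$.*

A family of nonempty sets is *laminar* if any two members are nested or disjoint. We treat such families first.

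**Claim 5.** *Let $\mathcal L$ be a laminar family on $X$. There is a linear space of dimension $O(\log n)$ that contains, for any disjoint $C,C'\in\mathcal L$, a function $\sigma$ with $|\sigma|\le7$ on $X$, $\sigma\ge1$ on $C$ and $\sigma\le-1$ on $C'$.*

*Proof.* Add $X$ and the singletons to $\mathcal L$, and view it as a rooted tree. From a member $U$ with $|U|\ge2$, descend to a leaf, always moving to a largest child. The *pieces* of $U$ are this leaf and the children that hang off the path. They partition $U$, and each has size at most $|U|/2$. Starting from $X$, split recursively into pieces until only singletons remain.

By Kraft's inequality, the pieces $V$ of $U$ have a prefix-free binary code with lengths
$$k(V)=\lceil\log(|U|/|V|)\rceil\le2\log(|U|/|V|).$$
The *block* of $V$ is its codeword followed by $k(V)$ zeros. For $z\in X$, let $w(z)$ be the concatenation of the blocks of the successive pieces containing $z$. Its length is at most $4\log n$, and we pad it with zeros to length $J=\lceil4\log n\rceil$.

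Schulman [Sch96] proved that there is a map $c$ from binary strings of length at most $J$ to an alphabet of absolute constant size, with the following property. If $w,w'$ first differ at position $j$, then for each $j'\ge j$ we have $c(w_{\le t})\ne c(w'_{\le t})$ for at least half of the positions $t\in[j,j']$. Our space is spanned by the indicator functions of the sets $\{z:c(w(z)_{\le t})=a\}$, over all positions $t$ and letters $a$. It has dimension $O(\log n)$ and contains the constants.

Given $C$ and $C'$, let $U$ be the last set in the recursion that contains both. They cannot both lie on the path descending from $U$, so one of them lies in a piece $V$ of $U$. Since we may negate $\sigma$, assume $C\subseteq V$. Then $C'\subseteq U\setminus V$, by laminarity and the choice of $U$.

Consider the $2k(V)$ positions occupied by the block of $V$. At each such position $t$, the letter $c(w(z)_{\le t})$ is the same for all $z\in V$. For $z\in X$, let $\tau(z)$ be the fraction of these positions at which $z$ has that letter. Then $\tau$ belongs to our space and $\tau=1$ on $V$. For $z\in U\setminus V$, the string $w(z)$ first differs from the strings of $V$ in the first half of the block, so $\tau(z)\le3/4$. Take $\sigma=8\tau-7$. ∎

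*Proof of Lemma 4.* At each scale $i$ take an $r_i$-net. Color it greedily with $\lambda^7$ colors, so that points of the same color are more than $64r_i$ apart.

Fix two distinct colors $a,b$ and a residue modulo 3. At each scale $i$ with this residue, the *centers* are the points of color $a$, together with those points of color $b$ that are more than $6r_i$ from all points of color $a$. Proceeding from small scales to large ones, define the *cluster* of a center $p$ as the union of $B(p,2r_i)$ and all clusters of smaller scales that meet this ball.

By induction the cluster lies in $B(p,3r_i)$, because clusters of smaller scales have diameter at most $6r_i/8$. Hence clusters of the same scale are disjoint. Suppose that a smaller-scale cluster $C$ meets the cluster of $p$ but misses $B(p,2r_i)$. Then $C$ meets a smaller-scale cluster $C''$ that does meet the ball, and by induction $C\subseteq C''$. It follows that the clusters form a laminar family.

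We have defined at most $3\lambda^{14}$ laminar families. Let $M$ be the sum of their spaces from Claim 5. Given $x\ne y$, choose $i$ with $16r_i\le d(x,y)<32r_i$, and let $p,q$ be the net points nearest to $x,y$. Then $14r_i\le d(p,q)\le34r_i$. So $p$ and $q$ have distinct colors, and both are centers in the family given by these colors and the residue of $i$. Their clusters are disjoint and contain $B(x,r_i)$ and $B(y,r_i)$ respectively. ∎

### 3.2 Construction

Let $\delta\le1/2$ be a power of two, depending only on $\alpha$, which is chosen in the proof of Lemma 7. For each scale $i$ let $N_i$ be a $\delta r_i$-net. The space $E$ has a random part and a deterministic part.

**The random part.** For $p\in N_i$ and $t\in\{\delta,2\delta,\dots,3\}$ define the tent
$$\varphi_{i,p,t}(z)=r_i^{-\alpha}\,(tr_i-d(z,p))_+ .$$
It has scale $i$ and size 3. Let $N$ be the number of triples $(i,p,t)$, and for $\gamma\in\mathbb R^N$ put
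$$T\gamma=\sum_{i,p,t}\gamma_{i,p,t}\,\varphi_{i,p,t}.$$
As caps we use $\pi_{i,x}=\varphi_{i,p,3}-\varphi_{i,p,2}$, where $p\in N_i$ is nearest to $x$.

**The drift.** Let $\chi$ be the function that equals 1 on $[3,9]$, vanishes outside $(2,10)$, and is linear on $[2,3]$ and on $[9,10]$. For $p\in N_i$ define
$$\chi_{i,p}(z)=r_i^\theta\,\chi(d(z,p)/r_i),\qquad A_{i,p}=B(p,11r_i)\setminus B(p,r_i),\qquad\beta_{i,p}=\sqrt{\ln\frac{|B(p,11r_i)|}{|A_{i,p}|}}\ ,$$
with $\beta_{i,p}=0$ if $A_{i,p}$ is empty. For $\sigma\in M$ let
$$R_\sigma=\sum_i\sum_{p\in N_i}\sigma(p)\,\beta_{i,p}\,\chi_{i,p} .$$
This depends linearly on $\sigma$. At any point, $\lesssim_\lambda1$ terms of each scale are nonzero. So Claim 1 gives $[R_\sigma]\lesssim_\lambda\sqrt{\log n}$ whenever $|\sigma|\le7$.

The weight $\beta_{i,p}$ is large when a sparse ring surrounds a heavy core. A point can lie in the core of very many such rings, and the drift then overrides the random error at those scales. The rings that pass through the point itself may push the wrong way, but their total squared weight is controlled by (2).

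Finally, let $\gamma_1,\dots,\gamma_m$ be independent standard Gaussian vectors in $\mathbb R^N$, where $m\lesssim_\lambda\log n$ is chosen below, and define
$$E=\operatorname{span}\{1,T\gamma_1,\dots,T\gamma_m\}+\{R_\sigma:\sigma\in M\}.$$
Then $\dim E\lesssim_\lambda\log n$. It remains to show that $E$ satisfies the hypothesis of Claim 2 with positive probability.

### 3.3 Analysis

We first estimate the drift. Write $\beta_i(x)=\beta_{i,p}$, where $p\in N_i$ is nearest to $x$.

**Claim 6.** *There is $K\lesssim_\lambda1$ such that the following holds. Let $z\in S_i(x)$, and suppose that $|\sigma|\le7$ on $X$ and $\sigma\ge1$ on $B(x,168r_i)$. Then $e^{-\beta_i(x)^2}\le\nu_i(x)$ and*
$$R_\sigma(z)-R_\sigma(x)\ge r_i^\theta\Big(\beta_i(x)-K\sum_j\omega(j-i)\sqrt{\nu_j(x)}\Big).$$

*Proof.* Let $p\in N_i$ be nearest to $x$, so $d(x,p)\le r_i/2$. Then $z\in A_{i,p}$, and
$$e^{-\beta_i(x)^2}=1-\frac{|B(p,r_i)|}{|B(p,11r_i)|}\le1-e^{-\nu_i(x)}\le\nu_i(x).$$

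Call a pair $(j,q)$ with $q\in N_j$ *close* if $\chi_{j,q}$ is nonzero somewhere in $B(x,r_j/2)$. In that case $B(x,r_j/2)\subseteq A_{j,q}$ and $B(q,11r_j)\subseteq B(x,32r_j)$, so $\beta_{j,q}^2\le\nu_j(x)$. There are $\lesssim_\lambda1$ close pairs at each scale. By (3), their total contribution to $R_\sigma(z)-R_\sigma(x)$ is at least $-Kr_i^\theta\sum_j\omega(j-i)\sqrt{\nu_j(x)}$.

If $(j,q)$ is not close, then $\chi_{j,q}(x)=0$. If moreover $\chi_{j,q}(z)>0$, then $r_j/2<d(x,z)\le8r_i$. So $d(x,q)\le10r_j+8r_i\le168r_i$ and $\sigma(q)\ge1$. Hence every pair that is not close contributes a nonnegative amount. One of them is $(i,p)$, and it contributes at least $\beta_i(x)r_i^\theta$ because $\chi_{i,p}(z)=r_i^\theta$. ∎

The main step shows that a random function can be made to peak at any given pair by adding a drift and making a small change in its coefficients.

**Lemma 7.** *Fix $x\ne y$. There are $\sigma'\in M$ and a continuous map $h:\mathbb R^N\to\mathbb R^N$ such that $T(\gamma+h(\gamma))+R_{\sigma'}$ peaks at $(x,y)$ for every $\gamma\in\mathbb R^N$. For a standard Gaussian $\gamma$,*
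$$\mathbb E\,|h(\gamma)|\lesssim_\lambda\sqrt{\log n}.$$

*Proof.* Let $\xi=T\gamma$. At any point, $\lesssim_\lambda1$ tents of each scale are nonzero. So (3) gives $\mathbb E(\xi(z)-\xi(w))^2\lesssim_\lambda\rho(z,w)^2$, and therefore $\mathbb E[\xi]\lesssim_\lambda\sqrt{\log n}$.

For $u\in X$ let
$$Z_i(u)=r_i^{-\theta}\max_{z\in B(u,8r_i)}|\xi(z)-\xi(u)|.$$
The ball $B(u,8r_i)$ is covered by $\lambda^k$ balls of radius $2^{-k}\cdot 8r_i$. Dudley's bound gives
$$\mathbb EZ_i(u)\lesssim_\lambda\sum_{k\ge1}2^{-\theta k}\sqrt{k\log\lambda}\lesssim_\lambda1 .$$
By Gaussian concentration there is $\Lambda\lesssim_\lambda1$ with $\Pr\{Z_i(u)>\Lambda t\}\le2e^{-t^2}$ for all $t\ge0$. Integrating this tail bound, we obtain
$$\mathbb E\,(Z_i(u)-\Lambda\beta)_+^2\le2\Lambda^2e^{-\beta^2}\qquad\text{for all }\beta\ge0.\tag{5}$$

Take $\sigma$ from Lemma 4 and put $F=\xi-\Lambda R_\sigma$, so that $\mathbb E[F]\lesssim_\lambda\sqrt{\log n}$. For $i\in I$ let $b_i\ge0$ be the least number such that
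$$F(z)-F(x)\le b_ir_i^\theta\ \text{ for }z\in S_i(x),\qquad F(y)-F(w)\le b_ir_i^\theta\ \text{ for }w\in S_i(y).$$
For $i\in I$ we have $168r_i<42s\ell<\ell/32$. So Claim 6 applies to $x$ with $\sigma$, and to $y$ with $-\sigma$. It yields
$$b_i\le\sum_{u\in\{x,y\}:\,S_i(u)\ne\emptyset}\Big(\big(Z_i(u)-\Lambda\beta_i(u)\big)_++\Lambda K\sum_j\omega(j-i)\sqrt{\nu_j(u)}\Big).$$
By (5) and Claim 6, the first term has second moment at most $2\Lambda^2\nu_i(u)$. The second term is a convolution with a summable kernel, and such a convolution is bounded on $\ell_2$. Thus (2) gives
$$\mathbb E\|b\|_2^2\lesssim_\lambda\sum_i(\nu_i(x)+\nu_i(y))\lesssim\log n .\tag{6}$$

Next we approximate $G$ by tents from our list. Choose $j$ with $r_j\le\ell<2r_j$. Let $p,q\in N_j$ be nearest to $x,y$, and choose $t$ with $|tr_j-\ell/2|\le\delta r_j$. Set
$$\tilde G=(r_j/\ell)^\alpha(\varphi_{j,p,t}-\varphi_{j,q,t}).$$
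The function $\tilde G-G$ has scale $j$ and size 4, and its absolute value is at most $4\delta r_j^\theta$. So $[\tilde G-G]\lesssim\delta^\alpha$ by Claim 1. Between any point and a point in its $i$-th shell, $\tilde G-G$ changes by at most $\eta_ir_i^\theta$, where
$$\eta_i=\min\{8[\tilde G-G],\,32\,\omega(j-i)\}.$$
Note that $\max_i\eta_i\lesssim\delta^\alpha$ and $\|\eta\|_2\lesssim1$.

Now let $A=1+\delta^{-\alpha}([F]+\|b\|_2)$ and define
$$g=A\tilde G+F+\Pi_{b+A\eta}.$$
Then $g/A=G+\zeta$, where $\zeta=(\tilde G-G)+F/A+\Pi_{b/A+\eta}$. By (4) and the definitions of $b$ and $\eta$, we have $\zeta\le\zeta(x)$ on $B(x,s\ell)$ and $\zeta\ge\zeta(y)$ on $B(y,s\ell)$. Moreover $[\zeta]\le C\delta^\alpha$, where $C$ comes from Claim 1 alone and so does not depend on $\delta$ or $\lambda$. Choose $\delta$ with $C\delta^\alpha\le\kappa$. By Lemma 3, $g$ peaks at $(x,y)$.

Finally, $g=T(\gamma+h)+R_{-\Lambda\sigma}$, where $h$ lists the coefficients of the tents in $A\tilde G+\Pi_{b+A\eta}$. Hence $|h|\lesssim A+\|b\|_2+A\|\eta\|_2\lesssim A$, and $\mathbb EA\lesssim_\lambda\sqrt{\log n}$ by (6). ∎

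*Proof of Theorem 1.* We use Gordon's theorem [Gor88]. It states that if $S$ is a nonempty closed subset of the unit sphere of $\mathbb R^N$, and $\Gamma$ is an $m\times N$ standard Gaussian matrix, then
$$\mathbb E\min_{u\in S}|\Gamma u|\ge\sqrt{m-1}-w(S),\qquad\text{where }w(S)=\mathbb E\max_{u\in S}\langle u,\gamma\rangle .$$
The minimum is a 1-Lipschitz function of $\Gamma$. So if $\sqrt{m-1}\ge w(S)+t$ with $t\geq 0$, it vanishes with probability at most $e^{-t^2/2}$.

Fix $x\ne y$, take $h$ from Lemma 7, and define the deterministic set
$$S=\{u\in\mathbb R^N:|u|=1,\ \langle u,-\gamma\rangle\le|h(\gamma)|\text{ for all }\gamma\in\mathbb R^N\}.$$
If $S$ is nonempty, then $w(S)\le\mathbb E|h(\gamma)|\lesssim_\lambda\sqrt{\log n}$.

Suppose that no function in $E$ peaks at $(x,y)$. Then $E$ is disjoint from the compact convex set
$$\{g:g(y)=0,\ g(x)=\rho(x,y),\ [g]\le1\}.$$
So some linear functional $\mu$ on $\mathbb R^X$ vanishes on $E$ and is positive on this set. As $E$ contains the constants, $\mu$ is positive on every function that peaks at $(x,y)$. Let $u=T^*\mu$. Since $\mu$ vanishes on the drifts, Lemma 7 gives $\langle u,\gamma+h(\gamma)\rangle>0$ for all $\gamma$. Hence $u\ne0$ and $u/|u|\in S$.

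On the other hand, $\langle u,\gamma_j\rangle=\mu(T\gamma_j)=0$ for all $j$. So the kernel of the matrix with rows $\gamma_1,\dots,\gamma_m$ meets $S$. For a suitable $m\lesssim_\lambda\log n$, this has probability less than $n^{-2}$. A union bound over the pairs and Claim 2 complete the proof. ∎

## 4 Isometric Embedding of Euclidean Snowflakes

This section proves Theorem 2. Now $X\subset\ell_2$ and $d$ is the Euclidean distance. Gaussian kernels take the place of nets. For $r>0$ there is a map $\psi_r$ from $X$ to the unit sphere of a Hilbert space with
$$\langle\psi_r(z),\psi_r(w)\rangle=e^{-d(z,w)^2/r^2}.$$
It satisfies $|\psi_r(z)-\psi_r(w)|\le2\min\{1,d(z,w)/r\}$.

### 4.1 Construction

Let $L_i=\{z:|B(z,16r_i)|\ge2|B(z,r_i)|\}$. If $z\in S_i(x)$, then $B(x,r_i)$ and $B(z,r_i)$ are disjoint, so at least one of $x,z$ belongs to $L_i$. Define
$$c_i(z)=(1-4d(z,L_i)/r_i)_+,\qquad R_j=\sum_{i\le j}r_i^\theta c_i,\qquad R=\sum_ir_i^\theta c_i,$$
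with $c_i=0$ if $L_i$ is empty. By Claim 1, $[R]\lesssim1$ and $[R_j]\lesssim1$. Also $0\le R_j\lesssim r_j^\theta$.

Let $J(z)=\{i:c_i(z)>0\}$. If $i\in J(z)$, then $z$ is within $r_i/4$ of a point of $L_i$, which implies $\nu_i(z)\ge\ln2$. So $|J(z)|\le6\log n$ by (2).

For an integer $k_0=k_0(\alpha)$ chosen below, define the Hilbert space valued map
$$\Phi=R\ \oplus\ \bigoplus_i\bigoplus_{k=1}^{k_0}r_i^\theta\psi_{r_i/\sqrt k}\ \oplus\ \frac1{\sqrt{\log n}}\bigoplus_jc_jR_j\psi_{r_j}.$$
We claim that $[\Phi]\lesssim1$. For the middle part this follows from Claim 1. In the last part, each summand satisfies $[c_jR_j\psi_{r_j}]\lesssim1$, and at most $12\log n$ summands are nonzero on a given pair of points.

Let $\Gamma$ be a Gaussian Johnson–Lindenstrauss map from the span of $\Phi(X)$ to $\mathbb R^D$, with $D=\lceil C(\alpha)\log^2n\rceil$. Let $E$ be the span of the $D$ coordinates of $\Gamma\Phi$.

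### 4.2 Analysis

Fix $x\ne y$ with $y\in S_j(x)$. Negating a function exchanges peaks at $(x,y)$ and $(y,x)$, so we may assume $x\in L_j$. Put
$$\mu(z)=c_j(z)e^{-d(z,x)^2/r_j^2},\qquad W=R-3\mu R_j .$$
Then $[W]\lesssim1$. As caps we use $\pi_{i,u}(z)=r_i^\theta\big[(3-d(z,u)/r_i)_+-(2-d(z,u)/r_i)_+\big]$.

**Claim 8.** *There are a constant $\tau=\tau(\alpha)>0$ and a nonnegative sequence $a$, with $\max_ia_i\lesssim1$ and $\|a\|_2^2\lesssim\log n$, such that every $g$ satisfying $[g-G-\tau(W+\Pi_a)]\le\tau/16$ peaks at $(x,y)$.*

*Proof.* Let $u\in\{x,y\}$, $i\in I$ and $z\in S_i(u)$. The scales outside $J(u)$ contribute nonnegative amounts to $R(z)-R(u)$. If $i\notin J(u)$, then $z\in L_i$ and scale $i$ contributes $r_i^\theta$. By (3), and since $\omega(0)=1$, in either case
$$R(z)-R(u)\ge r_i^\theta\Big(1-33\sum_{l\in J(u)}\omega(l-i)\Big).$$
The function $R-R_j$ has Lipschitz constant $\lesssim r_j^{-\alpha}$ with respect to $d$, and $\mu$ has Lipschitz constant $\lesssim1/r_j$. Together with $R_j\lesssim r_j^\theta$, this gives
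$$\big|W(z)-W(u)-(1-3\mu(u))(R(z)-R(u))\big|\lesssim r_ir_j^{-\alpha}=\omega(j-i)\,r_i^\theta .$$
Here $1-3\mu(x)=-2$ and $1/2\le1-3\mu(y)\le1$. Note also that $j\in J(x)$.

Take $a_i=C\sum_{l\in J(x)\cup J(y)}\omega(l-i)$ with $C=C(\alpha)$ large. This sequence obeys the stated bounds. The function $H=W+\Pi_a$ has $[H]\lesssim1$, and by (4),
$$H(x)-H(z)\ge\rho(x,z)/16\ \text{ on }B(x,s\ell),\qquad H(w)-H(y)\ge\rho(y,w)/16\ \text{ on }B(y,s\ell).$$
Choose $\tau$ so small that $\tau([H]+1)\le\kappa$. Then $\zeta=g-G$ satisfies the hypotheses of Lemma 3. ∎

*Proof of Theorem 2.* The function $G+\tau\Pi_a$ is a combination of tents $r_i^\theta(t-d(\cdot,u)/r_i)_+$ with $2\le t\le4$ and $u\in\{x,y\}$. There are at most four tents of each scale. Their coefficients are $\lesssim1$ in absolute value, and their squares sum to $\lesssim\log n$.

For every $\delta>0$ and $t\in[2,4]$ there is a polynomial $P_t$ such that $v\mapsto P_t(e^{-v^2})$ is 2-Lipschitz and within $\delta$ of $(t-v)_+$ on $[0,\infty)$. Its degree and coefficients can be bounded in terms of $\delta$ alone. To see this, round $t$ to a multiple of $\delta/3$. Replace the tent, with error at most $\delta/3$, by a smooth 1-Lipschitz function that has compact support and is constant near 0. This function has the form $F(e^{-v^2})$ with $F\in C^1[0,1]$, and polynomials are dense in $C^1[0,1]$.

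Replace every tent in $G+\tau(W+\Pi_a)$ by its approximation, and call the result $g'$. By Claim 1 the change has seminorm $\lesssim\delta^\alpha$. Fix $\delta=\delta(\alpha)$ so that it is at most $\tau/32$, and let $k_0$ bound the degrees of the $P_t$.

Each monomial $e^{-kd(\cdot,u)^2/r_i^2}$ equals $\langle\psi_{r_i/\sqrt k}(u),\psi_{r_i/\sqrt k}(\cdot)\rangle$, and $\mu R_j=\langle\psi_{r_j}(x),c_jR_j\psi_{r_j}\rangle$. Hence, up to an additive constant, $g'=\langle v_{xy},\Phi\rangle$ with $|v_{xy}|^2\lesssim\log n$. We may take $v_{xy}$ in the span of $\Phi(X)$.

Apply the Johnson–Lindenstrauss lemma, in its inner product form, to the $O(n^2)$ vectors $v_{xy}/\sqrt{\log n}$ and $(\Phi(z)-\Phi(w))/\rho(z,w)$. All have norm $\lesssim1$. If the constant in $D$ is large enough, then with positive probability $\Gamma$ preserves all their inner products up to $\tau/(32\sqrt{\log n})$. In that event, $g=\langle\Gamma v_{xy},\Gamma\Phi\rangle\in E$ satisfies $[g-g']\le\tau/32$. By Claim 8 it peaks at $(x,y)$, and Claim 2 gives the embedding. ∎

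## 5 A Lower Bound for Every Normed Space

This section proves Theorem 3. We attach auxiliary points to a grid, so that any accurate embedding must bend the grid in many independent directions at each of many scales. John's theorem bounds the total amount of bending by the dimension.

### 5.1 Construction

Let $q\ge4$ be a power of two, let $m\ge1$ and $N=q^k$, and let $(H_{ab})$ be an $N\times N$ Hadamard matrix. Start from the grid
$$Y=\tfrac14\mathbb Z^k\cap[0,q^m]^k,$$
placed at height 0 in $\mathbb R^k\times\mathbb R$.

For each $1\le j\le m$, divide $[0,q^m]^k$ into cubes of side $q^j$. Let $Q$ be one of these cubes, of side $\ell$, and let $Q_1,\dots,Q_N$ be its subcubes of side $\ell/q$. For $1\le a\le N$ define
$$h_{Q,a}(z)=\sum_{b=1}^NH_{ab}\operatorname{dist}_\infty(z,\mathbb R^k\setminus Q_b).$$
This function is 1-Lipschitz on $\ell_\infty^k$, and $|h_{Q,a}|\le\ell/(2q)$.

For each $Q$ and $a$ add two *satellites* $u^\pm_{Q,a}$, at heights $\pm\ell$. Their horizontal position is midway between the centers of $Q$ and $Q_a$. Let $X$ consist of $Y$ and all the satellites. Then
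$$|X|\le(4q^m+1)^k+4q^{mk}\le q^{(m+2)k}.$$

Define $F_{Q,a}:X\to\mathbb R$ on the satellites of $Q$ by
$$F_{Q,a}(u^\pm_{Q,a})=\pm2\ell,\qquad F_{Q,a}(u^\pm_{Q,a'})=\pm(2\ell-\ell/q)\quad\text{for }a'\ne a.$$
At every other point, let $F_{Q,a}$ be the value of $h_{Q,a}$ at its horizontal position. The metric is
$$d(u,v)=\max\Big\{\|u-v\|_\infty,\ \max_{Q,a}|F_{Q,a}(u)-F_{Q,a}(v)|\Big\}.$$

**Claim 9.** *The space $(X,d)$ has doubling constant at most $20^{k+1}$, and $d$ agrees with the $\ell_\infty$ distance on $Y$. For a cube $Q$ of side $\ell$ and $z\in Y\cap Q$,*
$$d(u^+_{Q,a},u^-_{Q,a})\ge4\ell,\qquad d(u^\pm_{Q,a},z)=2\ell\mp h_{Q,a}(z).$$

*Proof.* In the $\ell_\infty$ distance, two satellites of $Q$ with the same sign are at least $\ell/(2q)$ apart, and two with opposite signs are $2\ell$ apart. A satellite of $Q$ is at least $\ell/2$ from every point that is not a satellite of $Q$. So $F_{Q,a}$ is 5-Lipschitz on $X$, and it is 1-Lipschitz off the satellites of $Q$.

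Thus $\|u-v\|_\infty\le d(u,v)\le5\|u-v\|_\infty$, with equality on the left for $u,v\in Y$. A ball of radius $2r$ lies in a cube of side $4r$. This cube splits into $20^{k+1}$ cubes, each of which meets $X$ in a set of $d$-diameter at most $r$.

The function $F_{Q,a}$ shows that the displayed distances are at least as large as stated. On the pair $u^\pm_{Q,a},z$, a function $F_{Q,a'}$ with $a'\ne a$ changes by at most $2\ell-\ell/(2q)$. The functions of other cubes, and the $\ell_\infty$ distance, contribute at most $\ell$. ∎

### 5.2 Proof

**Lemma 10.** *If $\epsilon\le1/(32q)$ and $(X,d)$ embeds with distortion $1+\epsilon$ into a normed space of dimension $D$, then $D\ge m(q/2)^k/8$.*

*Proof.* Let $f$ satisfy $(1-\epsilon)d(u,v)\le\|f(u)-f(v)\|\le d(u,v)$, and fix a Euclidean norm as in (1).

Choose $z$ uniformly from $\frac14\mathbb Z^k\cap[0,q^m)^k$. For a power of two $L\in[1/4,q^m]$, consider the segment through $z$ parallel to the first axis, whose first coordinate runs over the half-open dyadic interval of length $L$ containing $z_1$. Denote its endpoints by $z_L^-,z_L^+$ and its midpoint by $z_L^0$, and set
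$$V_L=\frac{f(z_L^+)-f(z_L^-)}L .$$
As $L$ decreases these vectors form a martingale, and $|V_L|^2\le D$. For $L\geq 1/2$ the increment $V_{L/2}-V_L$ equals $\pm W_L$, where
$$W_L=\frac{2f(z_L^0)-f(z_L^-)-f(z_L^+)}L .$$
Martingale increments are orthogonal, so $\sum_L\mathbb E|W_L|^2\le D$. It therefore suffices to show that $\mathbb E|W_L|^2\ge(q/2)^k/8$ for each of $L=1,q,\dots,q^{m-1}$.

Fix such an $L$ and a cube $Q$ of side $\ell=qL$. Let $g_a$ be a unit functional norming $f(u^+_{Q,a})-f(u^-_{Q,a})$. By (1) its Euclidean norm is at most 1. By Claim 9, every $v\in Y\cap Q$ satisfies
$$g_a(f(u^+_{Q,a}))-2\ell\ \le\ g_a(f(v))-h_{Q,a}(v)\ \le\ g_a(f(u^-_{Q,a}))+2\ell .$$
The outer terms differ by at most $4\epsilon\ell$. So $g_a\circ f-h_{Q,a}$ has oscillation at most $4\epsilon\ell$ on $Y\cap Q$.

Call $z$ *central* if each of $z_2,\dots,z_k$ is at distance at least $L/4$ from $L\mathbb Z$. Regard the subcubes as half-open. Conditioned on $z\in Q_b$, the point $z$ is central with probability at least $2^{1-k}$. In that case $h_{Q,a}(z_L^\pm)=0$ and $H_{ab}\,h_{Q,a}(z_L^0)\ge L/4$, so
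$$H_{ab}\,g_a(W_L)\ge\tfrac12-8\epsilon q\ge\tfrac14 .$$

Let $w_b$ be the mean of $W_L$ over central $z\in Q_b$. The matrix $H$ has operator norm $\sqrt N$, so
$$\frac{N^2}4\le\sum_{a,b}H_{ab}\,g_a(w_b)\le\sqrt N\Big(\sum_a|g_a|^2\Big)^{1/2}\Big(\sum_b|w_b|^2\Big)^{1/2}\le N\Big(\sum_b|w_b|^2\Big)^{1/2}.$$
Hence the average of $|w_b|^2$ is at least $N/16$. By Jensen's inequality,
$$\mathbb E\big(|W_L|^2\ \big|\ z\in Q\big)\ge2^{1-k}N/16=(q/2)^k/8 .$$
Averaging over $Q$ finishes the proof. ∎

To deduce Theorem 3, let $q$ be the power of two with $1/(64\epsilon)<q\le1/(32\epsilon)$, and let $m=\lfloor\log n/(k\log q)\rfloor-2$. Then $|X|\le n$. Since $n\ge\epsilon^{-3k}$, we have $m\geq 1$ and $m\ge\log n/(4k\log(1/\epsilon))$, so Lemma 10 gives the first statement. For the second, take $k=m=1$. Then $|X|=6q+1$, and an isometric embedding needs dimension at least $q/16$. ∎
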